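# Private Release of Sparse Graphs up to Isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private synthetic graph is meant to replace a sensitive network in all later analyses. We ask when it can be close to the true network in edit distance up to isomorphism. This is the same as answering at once all low-sensitivity queries that ignore vertex names. For classes closed under subgraphs, we prove that node privacy allows error $o(n)$ if and only if deleting $o(n)$ edges leaves components of size at most $\log n$. A polynomial-time mechanism then achieves it. We also determine the optimal error under edge privacy. With bounded degrees it has order $n/\log n$ for forests and $n/\sqrt{\log n}$ for planar graphs. With arbitrary degrees these rates become $n/\log\log n$ and $n/\log^* n$. The mechanisms exploit the exchangeability of small isomorphic components, and the lower bounds come from an alignment attack on large ones.

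## 1. Introduction

Networks of contacts, transactions or infections are valuable training data, but are often too sensitive to publish. The traditional remedy is to erase the vertex names. It fails because the anonymous graph can be aligned with side information (Backstrom et al., 2007; Narayanan and Shmatikov, 2009). Backstrom et al. left open the design of a one-shot release with a rigorous guarantee. Differential privacy provides such a guarantee, and we ask when it is compatible with releasing everything that an anonymized graph would have offered, namely its isomorphism type.

**Privacy model.** Two graphs on $[n]$ are *edge neighbors* if they differ in one edge, and *node neighbors* if they differ only in edges at one vertex. A mechanism $\mathcal A$ maps a graph on $[n]$ to a random graph on $[n]$. It is $(\varepsilon,\delta)$-*edge-private* (resp. *node-private*) if
$$\mathbb P(\mathcal A(G)\in\mathcal E)\le e^\varepsilon\,\mathbb P(\mathcal A(G')\in\mathcal E)+\delta$$
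for all sets $\mathcal E$ and all edge (resp. node) neighbors $G,G'$ (Dwork et al., 2006). Node privacy implies edge privacy.

**Release up to isomorphism.** Write $H^\pi$ for $H$ relabeled by a permutation $\pi$, and set
$$d(G,H):=\min_\pi\,|E(G)\,\triangle\,E(H^\pi)|.$$
The *error* of $\mathcal A$ on a class $\mathcal C$ is the maximum of $\mathbb E\,d(\mathcal A(G),G)$ over the $n$-vertex graphs $G\in\mathcal C$.

*Remark.* We have $d(G,H)=\max_f|f(G)-f(H)|$, where $f$ ranges over the isomorphism-invariant statistics that change by at most 1 when an edge changes. Indeed, $f=d(G,\cdot)$ attains the maximum. An accurate release therefore preserves the maximum cut, the matching number and the distance to every graph property. Between graphs of bounded degree, it also preserves counts of connected motifs and the pooled output of any message-passing network with bounded depth and bounded node outputs.

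A graph with $O(n)$ edges is within distance $O(n)$ of the empty graph. This leads to the following formulation of the problem.

**Question.** *Which classes can be released privately with error $o(n)$, and at what rate?*

**Known results for sparse graphs.** Synthetic graphs that preserve cuts (Gupta et al., 2012; Eliáš et al., 2026) have additive error bounds of order at least $n$, so they do not address this regime. The closest results come from property testing, whose private version is studied by Fichtenberger et al. (2026).

A class is *hyperfinite* if, for every $\eta>0$, deleting $\eta n$ edges leaves components of size bounded in terms of $\eta$. Newman and Sohler (2013) show that hyperfinite graphs of bounded degree are approximately determined by their local statistics. Adding noise to these statistics gives error $o(n)$, and we do not claim this qualitative consequence as new. To our knowledge, no converse, no optimal rate and no such release for planar graphs of unbounded degree was known.

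**Main results.** Let $\phi_k(G)$ be the least number of edges whose deletion leaves components with at most $k$ vertices. A class $\mathcal C$ is *monotone* if it is closed under subgraphs. We call it *fragmentable* if $\phi_{\log n}(G)=o(n)$ uniformly over its $n$-vertex graphs.

**Theorem 1.** *For a monotone class $\mathcal C$, the following are equivalent.*

- *(i) $\mathcal C$ is fragmentable.*
- *(ii) Some polynomial-time $(n^{-1/20},0)$-node-private mechanism has error $o(n)$ on $\mathcal C$.*
- *(iii) For some fixed $\varepsilon<\infty$ and $\delta<1$, some $(\varepsilon,\delta)$-node-private mechanism has error $o(n)$ on $\mathcal C$.*

*If $\mathcal C$ has bounded degree, node privacy can be replaced by edge privacy in (iii).*

The next theorem classifies the minor-closed classes. Such a class is *proper* if it omits some graph. A *comb* is a path with one leaf attached to each of its vertices.

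**Theorem 2.** *Fix $\Delta\ge3$, $\varepsilon>0$ and $\delta\in[0,1)$. Let $\mathcal M$ be minor-closed. On its graphs of maximum degree at most $\Delta$, the optimal error under $(\varepsilon,\delta)$-edge privacy is*

- *(a) $\Theta(n)$ if $\mathcal M$ contains all graphs;*
- *(b) $\Theta(n/\sqrt{\log n})$ if $\mathcal M$ is proper and contains all planar graphs;*
- *(c) $\Theta(n/\log n)$ if $\mathcal M$ omits a planar graph and contains all combs;*
- *(d) $O(n^{1-c})$ for some $c>0$ if $\mathcal M$ omits a comb.*

*In (a)–(c), the rate is attained in polynomial time with node privacy.*

Without a degree bound, node privacy forces linear error but edge privacy need not. Let $\log^*n$ be the number of logarithms needed to bring $n$ down to at most 1.

**Theorem 3.** *Fix $\varepsilon>0$ and $\delta\in[0,1)$. With no degree bound, the optimal error under $(\varepsilon,\delta)$-edge privacy is*

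- *(a) $\Theta(n/\log\log n)$ on forests;*
- *(b) $\Theta(n/\log^*n)$ on every proper minor-closed class that contains all graphs of treewidth two.*

In particular, we obtain the following rates.

| Class | Degree at most $\Delta$ | Arbitrary degrees |
|---|---|---|
| Forests | $n/\log n$ | $n/\log\log n$ |
| Treewidth at most two | $n/\log n$ | $n/\log^*n$ |
| Planar graphs | $n/\sqrt{\log n}$ | $n/\log^*n$ |

All our mechanisms have $\delta=0$ and are private on all inputs. The lower bounds only require privacy within the class. We do not claim efficiency in Theorems 2(d) and 3. We also leave open the edge-private characterization for general monotone classes of unbounded degree.

**Further related work.**

- Private mechanisms are known for specific graph statistics (Blocki et al., 2013; Kasiviswanathan et al., 2013) and for graphon estimation (Borgs et al., 2015). Our question is a graph analogue of anonymized histograms (Suresh, 2019) and of synthetic data that preserve all Lipschitz statistics (Boedihardjo et al., 2024).
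- Basu et al. (2022) show that testing all properties of bounded-degree planar graphs at accuracy $\eta$ takes $\exp(\Theta(\eta^{-2}))$ queries. This is the same scale as in Theorem 2(b). Their lower bound restricts access to the graph, whereas a private mechanism may read all of it.
- Ganassali et al. (2021) exchange small isomorphic components to show that sparse correlated graphs cannot be aligned. We use the same symmetry to reduce a fragmented graph to a short list of counts.

## 2. Key statements and overall intuition

### 2.1 Notation

Logarithms are in base 2, and $n$ is assumed large. Classes are closed under isomorphism and contain graphs of every size. For a vertex set $U$, we write $\partial U$ for the set of edges leaving $U$.

In a graph of maximum degree at most $D\ge2$, a given vertex lies in at most $D^{2s}$ connected sets of size at most $s$. This follows by walking around a spanning tree of the set.

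Put $\kappa:=e^{-\varepsilon}(1-\delta)>0$. The output laws $P_0,P_1$ of a private mechanism on two neighbors satisfy $P_1(\mathcal E)\ge e^{-\varepsilon}(P_0(\mathcal E)-\delta)$, and hence
$$\mathrm{TV}(P_0,P_1)\le1-\kappa.\tag{1}$$
This is the only consequence of privacy used in the lower bounds.

### 2.2 Intuition for the characterization

The size $\log n$ separates two behaviors.

**Informal statement.**

- *(i) Much smaller components have few possible shapes. Since isomorphic components can be exchanged, only the number of copies of each shape matters, and these numbers can absorb noise.*
- *(ii) Much larger components can be located in a released graph with $O(\log n)$ bits of advice. They then reveal more private bits than the advice contained.*

The following two theorems make this precise for individual graphs.

**Theorem 4.** *Fix $\Delta\ge3$, and let $k\ge1$ be an integer with $\Delta^{4k}\le n^{0.01}$. Let $\mathcal T$ be a list of at most $n^{0.01}$ non-isomorphic connected graphs, each with at most $k$ vertices and degrees at most $\Delta$. For $\varepsilon\in(0,1]$, there is a polynomial-time $(\varepsilon,0)$-node-private mechanism such that*
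$$\mathbb E\,d(\mathcal A(G),G)\le2\phi_k(G)+O_\Delta(n^{0.9}/\varepsilon)$$
*whenever $G$ has degrees at most $\Delta$ and all its connected induced subgraphs with at most $k$ vertices appear in $\mathcal T$ up to isomorphism.*

**Theorem 5.** *Fix $\Delta\ge3$, $\gamma>0$, $\varepsilon<\infty$ and $\delta<1$. There are $C,c>0$ with the following property. Let $G$ have $n$ vertices and degrees at most $\Delta$, and suppose that $\phi_k(G)\ge\gamma n$ for some $k\ge C\log n$. Then every mechanism that is $(\varepsilon,\delta)$-edge-private on the spanning subgraphs of $G$ has expected error at least $cn$ on one of them.*

**Proof of Theorem 1.** We first check that, for a monotone class, the definition of fragmentability is unchanged if $\log n$ is replaced by $\log^2n$ or by $\sqrt{\log n}$.

Suppose that $o(n)$ deletions always suffice to reach size $\log^2n$. Each resulting component belongs to $\mathcal C$. One of size $m>\sqrt{\log n}$ can therefore be cut again, with $o(m)$ deletions, into pieces of size at most
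$$\log^2m\le4(\log\log n)^2\le\sqrt{\log n}.$$
The total number of deletions is still $o(n)$.

If $\mathcal C$ has unbounded degree, it contains the star on $n$ vertices for every $n$, so (i) fails. The star and the empty graph are node neighbors at distance $n-1$. By (1), the expected error on one of them is at least $\kappa(n-1)/2$, so (ii) and (iii) fail too.

Now let $\mathcal C$ have degrees at most $\Delta$. Under (i), apply Theorem 4 with $k=\lfloor\sqrt{\log n}\rfloor$, taking for $\mathcal T$ all connected graphs with at most $k$ vertices and degrees at most $\Delta$. Their adjacency lists can be enumerated, and there are at most $k(k+1)^{\Delta k}=n^{o(1)}$ of them. This gives (ii), which implies (iii) and its edge version.

If (i) fails, there is $\gamma>0$ such that $\phi_{\log^2n}(G)\ge\gamma n$ for arbitrarily large graphs $G\in\mathcal C$. Theorem 5 then rules out even the edge version of (iii). ∎

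Theorems 4 and 5 are proved in Sections 3 and 4. Theorems 2 and 3 are proved in the appendices, using the standard facts below.

### 2.3 Small components in minor-closed classes

For each proper minor-closed class there is an integer $a$ such that the following hold.

- **(F1)** Every $n$-vertex member has at most $an$ edges (Mader, 1967).
- **(F2)** There are at most $a^n$ members on $n$ vertices, up to isomorphism (Amini et al., 2012).
- **(F3)** For every $k\ge1$, one can delete at most $an/\sqrt k$ vertices from an $n$-vertex member to leave components of size at most $k$ (Alon et al., 1990, with the recursion of Lipton and Tarjan, 1980). If the class omits a planar graph, it has bounded treewidth (Robertson and Seymour, 1986), and $an/k$ vertices suffice.

We also use the exponential mechanism (McSherry and Talwar, 2007). Given a fixed family $\mathcal N$ of graphs on $[n]$, it outputs $H\in\mathcal N$ with probability proportional to $e^{-\varepsilon d(G,H)/2}$. It is $(\varepsilon,0)$-edge-private, and its expected error is at most
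$$\min_{H\in\mathcal N}d(G,H)+\frac2\varepsilon\ln|\mathcal N|.\tag{2}$$

## 3. Building the synthetic graph component-wise

We would like to cut $G$ optimally and publish noisy counts of the pieces. However, one edge can change an optimal partition completely. We therefore use fractional partitions (see Lovász, 2012), stabilized by regularization in the spirit of Kumabe and Yoshida (2023). Implicit constants in this section depend only on $\Delta$.

### 3.1 Fractional partitions and their rounding

Let $G$ have degrees at most $\Delta$. Let $\mathcal U(G)$ be its family of connected vertex sets of size at most $k$, so that $|\mathcal U(G)|\le n^{1.01}$. Put $\lambda=n^{-1/3}$, and let $x=x(G)$ be the unique minimizer of
$$f_G(x):=\frac12\sum_{U\in\mathcal U(G)}x_U|\partial U|+\lambda\|x\|_2^2$$
subject to $x\ge0$ and $\sum_{U\ni v}x_U=1$ for every vertex $v$. An optimal fragmentation gives a feasible point, so
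$$f_G(x)\le\phi_k(G)+n^{2/3}.$$

We round $x$ as in Kleinberg and Tardos (2002). Give each $U$ an independent exponential clock of rate $x_U$. Each vertex chooses the first set containing it to ring. Let $R=R(G)$ be the spanning subgraph that keeps the edges whose endpoints make the same choice. Its components are induced subgraphs of $G$ with at most $k$ vertices.

An edge is lost exactly when the first set meeting it contains only one endpoint. The sets meeting it have total rate at least 1. Consequently,
$$\mathbb E\,|E(G)\setminus E(R)|\le\sum_Ux_U|\partial U|\le2\phi_k(G)+2n^{2/3}.\tag{3}$$

Let $\mathrm{cen}(R)\in\mathbb N^{\mathcal T}$ count the components of $R$ of each type in $\mathcal T$. We call it the *census* of $R$, and put $\mu(G):=\mathbb E\,\mathrm{cen}(R)$.

The component of a vertex is determined by the choices made within distance $k$ of it. Vertices at distance more than $3k$ therefore have independent components. Each coordinate of the census thus has variance at most $n\Delta^{3k+1}\le n^{1.01}$, which gives
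$$\mathbb E\,\|\mathrm{cen}(R)-\mu(G)\|_1\le n^{0.52}.\tag{4}$$

### 3.2 Checking that the census is stable

**Lemma 6.** *If $G$ and $G'$ have degrees at most $\Delta$ and differ in $j$ edges, then $\|\mu(G)-\mu(G')\|_1=O(jn^{0.68})$.*

**Proof.** By passing through the intersection of the two graphs, we may assume that $G'=G+uv$. Put $x=x(G)$ and $x'=x(G')$. The vector $x$, extended by zeros, is feasible for $G'$, and $f_{G'}(x)\le f_G(x)+1$.

Conversely, replace in $x'$ each set containing $u$ by its singletons, giving each singleton the weight of that set. The result $y$ is feasible for $G$. The replaced sets have total weight 1, so the linear cost grows by at most $\Delta k/2$ and the squared norm by at most $2k$. Hence
$$f_G(x)\le f_G(y)\le f_{G'}(x')+O(k).$$
Strong convexity now gives
$$\lambda\|x-x'\|_2^2\le f_{G'}(x)-f_{G'}(x')=O(k).$$
By Cauchy–Schwarz, $\|x-x'\|_1=O(\sqrt k\,n^{0.672})$.

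Couple the two roundings as follows. Each set $U$ receives a shared clock of rate $\min(x_U,x'_U)$. It also receives a clock of rate $|x_U-x'_U|$, used only in the rounding where its weight is larger.

A vertex $w$ makes the same choice in both roundings if its first clock is shared. This fails with probability at most $\sum_{U\ni w}|x_U-x'_U|$. The rounded graphs therefore differ in at most $1+\Delta k\|x-x'\|_1$ edges in expectation. Changing one edge changes the census by at most 3 in $\ell_1$, and $k=O(\log n)$, so the lemma follows. ∎

### 3.3 Inputs with large degrees

Privacy must also hold when the degree bound is violated. Following an idea of Blocki et al. (2013), we measure the violation by a linear program.

Let $\tau(G)$ be the minimum of $\sum_vy_v$ over $y\ge0$, subject to the constraint that the vertices of every star with $\Delta+1$ edges have total weight at least 1. Node neighbors have values of $\tau$ differing by at most 1, since one can put weight 1 on the changed vertex.

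Choose an optimal $y$ deterministically. Obtain $\widetilde G$ by deleting all edges at vertices with $y_v\ge1/(\Delta+2)$. There are at most $(\Delta+2)\tau(G)$ such vertices, and $\widetilde G$ has degrees at most $\Delta$. With $t=n^{0.16}$, define
$$g(G):=(1-\tau(G)/t)_+\;\mu(\widetilde G).$$
If $G$ satisfies the degree bound, then $g(G)=\mu(G)$.

Let $G,G'$ be arbitrary node neighbors. Their scalar factors differ by at most $1/t$, and $\|\mu\|_1\le n$. If both factors are positive, then $\widetilde G$ and $\widetilde G'$ differ in $O(t)$ edges. In all cases, Lemma 6 gives
$$\|g(G)-g(G')\|_1\le n/t+O(tn^{0.68})\le C_0n^{0.84},\tag{5}$$
where $C_0$ depends only on $\Delta$.

### 3.4 Proof of Theorem 4

**Algorithm 1.**

1. Add independent Laplace noise of scale $C_0n^{0.84}/\varepsilon$ to each coordinate of $g(G)$.
2. Round each coordinate to the nearest element of $\{0,\dots,n\}$, obtaining a vector $z$.
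3. Form the disjoint union of $z_T$ copies of each $T\in\mathcal T$.
4. Remove components until at most $n$ vertices remain, then pad with isolated vertices.

By (5), Step 1 is an $(\varepsilon,0)$-node-private Laplace mechanism. The later steps do not access $G$.

Suppose that $G$ satisfies the hypotheses of the theorem, and put $b=\|z-\mathrm{cen}(R)\|_1$. By (4) and the size of the noise, $\mathbb Eb=O(n^{0.85}/\varepsilon)$.

All components of $R$ appear in $\mathcal T$. Step 3 therefore produces at most $n+kb$ vertices, and Step 4 removes at most $kb$ components. Match as many of the remaining components as possible to isomorphic components of $R$. At most $(k+1)b$ components are unmatched in the two graphs, apart from the padding, and each has at most $\Delta k$ edges. Thus
$$d(\mathcal A(G),R)=O(k^2b).$$
Together with (3), this proves the error bound.

It remains to check the running time, with the usual convention that Laplace variables can be sampled. Linear and convex quadratic programs are solvable in polynomial time (Kozlov et al., 1980), and $\lambda$ and $t$ may be rounded to powers of two.

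For $A\in\mathcal U(G)$, let $\Gamma(A)$ be its set of outside neighbors. The set $A$ is a component of $R$ exactly when the first set $U$ meeting $A$ contains $A$ and no vertex of $\Gamma(A)$ chooses $U$. By inclusion–exclusion, this has probability
$$\sum_{U\supseteq A}\ \sum_{B\subseteq U\cap\Gamma(A)}(-1)^{|B|}\,\frac{x_U}{\sum_{U':\,U'\cap(A\cup B)\ne\emptyset}x_{U'}}.$$
There are polynomially many terms. Grouping the sets $A$ by isomorphism type (Luks, 1982) computes $\mu$ in polynomial time. ∎

## 4. An alignment attack, proof of Theorem 5

We combine a reconstruction argument in the style of Dinur and Nissim (2003) with the propagation from seeds used by Narayanan and Shmatikov (2009). Propagation is ambiguous at vertices of degree three or more, but it is free along paths. We therefore hide private bits along a well-connected graph that consists mostly of paths.

### 4.1 Decoding along a scaffold

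A *scaffold* is a graph $S$ on $[n]$ together with a set $I$ of $N$ non-edges of $S$, called *optional edges*. We require that $S+I$ has at most $\Delta n$ edges, and that each endpoint of an optional edge has degree at most $\Delta$ in $S+I$. Other degrees are unrestricted.

For $F\subseteq E(S)$, a *route avoiding $F$* is a subgraph $P$ of $S-F$ with the following property: if $v\in V(P)$ and $\deg_Sv\le2$, then $P$ contains all edges of $S-F$ at $v$. Any union of components of $S-F$ is a route. Writing $\mathrm{comp}(P)$ for its number of components, we define
$$\mathrm{cost}(P):=\mathrm{comp}(P)\log n+\sum_{\substack{v\in V(P)\\ \deg_Sv\ge3}}\deg_P(v)\log\deg_S(v)+\#\{e\in I:e\cap V(P)=\emptyset\}.$$

**Lemma 7.** *There is $\theta=\theta(\Delta,\kappa)\in(0,1)$ with the following property. Let $1\le r\le n$ be an integer with $r\log(2n/r)\le\theta N$. Suppose that every set of at most $r$ edges of $S$ is avoided by a route of cost at most $\theta N$. Then every mechanism that is $(\varepsilon,\delta)$-edge-private on $\{S+X:X\subseteq I\}$ has expected error at least $\theta r$ on one of these graphs.*

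**Proof.** Let $X$ contain each optional edge independently with probability $\beta$, to be chosen later. Put $Y=\mathcal A(S+X)$. We bound the conditional entropy $\mathrm H(X\mid Y)$ in two ways.

*Lower bound.* Fix all coordinates of $X$ except $X_e$. By (1), the two possible laws of $Y$ have a common part of mass $\kappa$. Thus $Y$ can be generated by first tossing an independent coin which, with probability $\kappa$, tells us to ignore $X_e$. Conditioning also on this coin gives
$$\mathrm H(X\mid Y)\ge\sum_{e\in I}\mathrm H(X_e\mid Y,X_{I\setminus e})\ge\kappa N\beta\log(1/\beta).\tag{6}$$

*Upper bound.* We describe $X$ to a decoder who knows $S$, $I$ and $Y$. One bit says whether $d(Y,S+X)>r$. If so, we send $X$ in $N$ bits.

Otherwise, take an optimal permutation $\pi$. Let $J$ be the spanning subgraph of $Y$ formed by the edges that $\pi$ maps into $S+X$. Call $u$ *damaged* if some edge of $S+X$ at $\pi(u)$ is missing from $J^\pi$. There are at most $2r$ damaged vertices.

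Choose a route $P$ of cost at most $\theta N$ avoiding $E(S)\setminus E(J^\pi)$. Note that $P\subseteq J^\pi$. The message has four parts, with implicit constants depending only on $\Delta$.

1. We send $J$ and the damaged vertices. The graph $Y$ has at most $(\Delta+1)n$ edges, and $J$ omits at most $r$ of them. This takes $O(r\log(2n/r))$ bits.

2. For each component of $P$, we send one *seed*, that is, a pair $(u,\pi(u))$ with $\pi(u)$ in the component. This takes $O(\log n)$ bits per component.

3. The decoder explores $P$ from the seeds, processing once each pair $(u,v)$ with $v=\pi(u)\in V(P)$. At this pair it must learn the edges of $X$ at $v$, and the edges of $P$ at $v$ together with their preimages in $J$.

   Call the pair *plain* if it is not a seed, $u$ is not damaged, and $\deg_Ju=\deg_Sv\le2$. The decoder can check this condition. At a plain pair, no edge of $X$ meets $v$, and all edges of $S$ at $v$ belong to $P$. The decoder already knows the edge by which it arrived. The other edge, if any, is determined in both graphs, so nothing is sent.

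   At any other pair, we send at most $\Delta$ bits for the optional edges. For each edge of $P$ at $v$, we also send its index among the edges of $S$ at $v$ and the index of its preimage among the edges of $J$ at $u$. Since $\deg_Ju\le\Delta+\deg_Sv$, this takes
   $$O\big(1+\deg_P(v)\log(\Delta+\deg_Sv)\big)$$
   bits, including markers for the end of the list.

   If a pair is not plain, then it is a seed, or $u$ is damaged, or $v$ meets $X$, or $\deg_Sv\ge3$. This part therefore has length $O(\mathrm{cost}(P)+r+|X|)$.

4. We send one bit for each optional edge with no endpoint in $P$.

The decoder recovers $X$ and knows when the message ends. For each value of $Y$, we have thus built a prefix-free code for $X$. Its expected length bounds the entropy. Using $1\le r\le\theta N$, we obtain a constant $C_1=C_1(\Delta)$ such that
$$\mathrm H(X\mid Y)\le C_1(\theta+\beta)N+N\,\mathbb P\big(d(Y,S+X)>r\big).\tag{7}$$

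Choose $\beta\in(0,1/2)$ with $\kappa\log(1/\beta)\ge2C_1+1$, and set $\theta=\beta$. Then (6) and (7) give $\mathbb P(d(Y,S+X)>r)\ge\theta$. The expected error is therefore at least $\theta r$ for some value of $X$. ∎

### 4.2 Proof of Theorem 5

We find a suitable scaffold inside $G$. The construction uses large constant integers $\rho$ and $M$, which will be chosen in this order. Since $n$ is large, we may assume that $\Delta M\le k$.

**Step 1: an expanding core.** Repeatedly remove a nonempty set $U$ of at most $k$ vertices that sends fewer than $\gamma|U|/2$ edges to the rest of the current graph. Let $G'$ be the remaining graph, and $n'$ its number of vertices.

Deleting these boundary edges and all edges of $G'$ leaves components of size at most $k$. Hence $\gamma n\le\gamma n/2+\Delta n'/2$, so $n'\ge\gamma n/\Delta$. In $G'$ we have
$$|\partial U|\ge\gamma|U|/2\qquad\text{whenever }|U|\le k.\tag{8}$$
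In particular, every component of $G'$ has more than $k$ vertices.

Partition $G'$ into as many connected *clusters* of size at least $M$ as possible, and fix a spanning tree in each. Every cluster has at most $\Delta M$ vertices. Otherwise, the largest branch at a centroid of its tree could be split off as a new cluster.

**Step 2: few edges between clusters.** Let $Q$ contain each edge between distinct clusters independently with probability $M^{-1/2}$. Call a family of $s$ clusters *weak* if its union is connected in $G'$, has at most $k$ vertices, and has fewer than $s$ edges of $Q$ leaving it.

Consider a connected family of $s$ clusters with at most $k$ vertices. By (8), the number of edges of $Q$ leaving it has mean at least $\gamma s\sqrt M/2$, which exceeds $2s$ for large $M$. Chernoff's bound shows that the family is weak with probability at most $e^{-\gamma s\sqrt M/16}$.

Each cluster is adjacent to at most $\Delta^2M$ others. The probability that a given cluster belongs to a weak family is therefore at most
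$$\sum_{s\ge1}(\Delta^2M)^{2s}e^{-\gamma s\sqrt M/16},$$
which tends to 0 as $M\to\infty$.

Let $Z$ be the set of vertices in weak families. By taking expectations, we can fix $Q$ such that
$$|Q|+|Z|\le\xi n',\qquad\text{where }\xi=\xi(M)\to0\text{ as }M\to\infty.$$

**Step 3: the scaffold.** In each cluster tree, take the smallest subtree containing the endpoints of $Q$ in that cluster. If there are none, take a single vertex. As long as some vertex of the cluster is at tree distance exactly $\rho$ from the subtree, add the path leading to it.

Let $S$ be the graph on $[n]$ whose edges are those of the subtrees and of $Q$. Let $m$ be the total number of vertices in the subtrees. Every vertex of $G'$ is at distance less than $\rho$ from a subtree, so $m\ge n'/\Delta^\rho$.

A vertex of degree at least three in $S$ is an endpoint of $Q$, a branch vertex of an initial subtree, or the attachment point of an added path. There are at most $4|Q|+m/\rho$ such vertices.

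Let $I$ consist of the edges of $G'$ outside $S$ that meet a subtree. Apply (8) to the vertex set of each subtree. The boundary edges lie in $I\cup Q$, and each is counted at most twice. Once $\xi\Delta^\rho\le\gamma/8$, we obtain
$$N\ge\frac{\gamma m}4-|Q|\ge\frac{\gamma m}8\ge\frac{\gamma n'}{8\Delta^\rho}\ge\frac{\gamma^2n}{8\Delta^{\rho+1}}.\tag{9}$$

**Step 4: routes.** Let $F\subseteq E(S)$ with $|F|\le r$. Discard the at most $2r$ clusters containing an endpoint of $F$. Divide the other clusters into the groups connected by edges of $Q$. Call a group *large* if it has more than $k$ vertices.

A group of $s$ clusters that is neither large nor weak sends at least $s$ edges of $Q$ to discarded clusters. The discarded clusters meet at most $2r\Delta^2M$ edges. Hence at most $\xi n'+4r\Delta^3M^2$ vertices of $G'$ lie outside large groups.

The subtrees of a large group lie in a single component of $S-F$. Let $P$ be the union of these components. There are at most $n/k$ of them, so
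$$\mathrm{cost}(P)\le\frac nC+\Delta\log\Delta\Big(4\xi n'+\frac m\rho\Big)+\Delta\big(\xi n'+4r\Delta^3M^2\big).$$

We compare each term with (9). First choose $\rho$ so that the term containing $m/\rho$ is at most $\theta N/4$. Then choose $M$ so that the terms containing $\xi$ total at most $\theta N/4$. Next choose $C$ so that $n/C\le\theta N/4$.

Finally, take $r=\lfloor c'n\rfloor$, with $c'>0$ so small that the last term is at most $\theta N/4$ and $r\log(2n/r)\le\theta N$. Lemma 7 gives expected error at least $\theta r$ on a spanning subgraph of $G$. ∎

## Appendix A. Proof of Theorem 2

To *decorate* a vertex means to join it by an optional edge to a new, otherwise isolated vertex. All scaffolds in the appendices are padded with isolated vertices to size $n$, and Lemma 7 is applied with $\Delta=3$. Each has $N=\Theta(n)$ and $1\le r=o(n)$, so the condition $r\log(2n/r)\le\theta N$ holds.

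### A.1 Upper bounds

For (a), output the empty graph.

For (b) and (c), take $k=\lfloor c_0\log n\rfloor$ with $c_0$ small. Let $\mathcal T$ contain the connected members of the class with at most $k$ vertices. By (F2), $|\mathcal T|\le ka^k\le n^{0.01}$. This list can be built vertex by vertex in polynomial time, using isomorphism testing and membership testing for minor-closed classes (Robertson and Seymour, 1995, 2004). By (F3), $\phi_k(G)$ is at most $a\Delta n/\sqrt k$ in (b) and $a\Delta n/k$ in (c). Theorem 4 gives both bounds.

For (d), suppose that $\mathcal M$ omits the comb with $h$ teeth. Consider a connected member with $b$ branch vertices, meaning vertices of degree at least three. At least $b/(\Delta^2+1)$ of them have pairwise disjoint closed neighborhoods. Their stars extend to a spanning tree.

No path in this tree contains $h$ of its branch vertices, since that would give the forbidden comb as a minor. The tree therefore has at most $\Delta^h$ branch vertices, so $b$ is bounded.

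It follows that every connected member is a subdivision of one of finitely many multigraphs. For some constant $A$, there are thus at most $j^A$ connected types of size at most $j$, for all $j\ge2$.

Describe an $n$-vertex member by the census of its components of size at most $j$, followed by the list of its larger components. This takes $O((j^A+n/j)\log n)$ bits. Choose $j=\lceil n^{1/(A+1)}\rceil$ and apply (2), with one representative of each isomorphism type in $\mathcal N$.

### A.2 Lower bounds

For (a), apply Theorem 5 to cubic expanders, adding an isolated vertex when $n$ is odd.

For (c), decorate every vertex of a path with $N=\lfloor n/2\rfloor$ vertices. After $r$ deletions, the remaining pieces form a route of cost at most $(r+1)\log n$. Lemma 7 therefore applies with $r=\Theta(n/\log n)$.

For (b), put
$$\ell=\lceil22/\theta\rceil,\qquad m=\lfloor\sqrt{n/(6\ell)}\rfloor,\qquad k=\lceil\log n\rceil.$$
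Start from the $m\times m$ grid. Split each vertex into two adjacent vertices, one taking the north and west edges and the other taking the south and east edges. Replace each original grid edge by a path with $\ell$ inner vertices, and decorate these inner vertices. Then $S+I$ is planar with degrees at most three, and $N\ge\ell m^2$.

Given $F$ with $|F|\le r$, delete each grid edge whose path meets $F$. Also delete all grid edges at a vertex whose splitting edge lies in $F$. At most $4r$ grid edges are deleted.

A set $U$ of at most $k<m$ grid vertices meets at least $\sqrt{|U|}$ rows or at least $\sqrt{|U|}$ columns, and fills none. It therefore has at least $|U|/\sqrt k$ boundary edges. So at most $8r\sqrt k$ grid vertices lie in components of size at most $k$.

Let $P$ consist of the components of $S-F$ that contain the larger grid components. There are at most $m^2/k$ of them. The vertices of degree three contribute at most $10m^2$ to the cost. A missed optional edge lies on a deleted grid edge or inside a small grid component, so at most $20r\ell\sqrt k$ are missed. Thus
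$$\mathrm{cost}(P)\le11m^2+20r\ell\sqrt k\le\theta N$$
for $r=\lfloor\theta m^2/(40\sqrt k)\rfloor=\Theta(n/\sqrt{\log n})$. Lemma 7 concludes the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1 Forests

**Upper bound.** We use a decomposition of the kind introduced by Kusumoto and Yoshida (2014). Put $s=\lfloor\frac14\log\log n\rfloor$ and root every tree. Working upward from the leaves, cut the edge above a vertex whenever its current subtree has more than $s$ vertices. There are at most $n/s$ cuts.

Each resulting component consists of a root carrying subtrees of size at most $s$. There are at most $4^s\le\sqrt{\log n}$ types of such subtrees. A component with $m$ vertices is thus determined by at most $\sqrt{\log n}$ integers smaller than $m$.

Components with $m\le\log^2n$ have $n^{o(1)}$ possible types, so their census takes $n^{o(1)}$ bits. Each larger component takes $O(\sqrt{\log n}\,\log m)=O(m/\log n)$ bits. The cut forests therefore have $2^{O(n/\log n)}$ isomorphism types, and (2) gives error $O(n/\log\log n)$.

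**Lower bound.** Put $D=\lceil\log n\rceil$ and $s=\lceil4\log D/\theta\rceil$. Attach $D$ paths of $s$ vertices, by their ends, to a common center, and decorate all path vertices. Take $m=\lfloor n/(2Ds+1)\rfloor$ copies, so that $N=mDs$.

After $r$ deletions, the components of the centers form a route of cost at most
$$m(\log n+D\log D)+rs\le\theta N/2+rs.$$
Lemma 7 applies with $r=\lfloor\theta mD/2\rfloor=\Theta(n/\log\log n)$.

### B.2 Upper bound for proper minor-closed classes

Put $L=\log^*n$, $D_0=L$ and $D_{j+1}=2^{2^{D_j}}$. For $j\le L/4$ we have $\log^*D_j\le L/2+\log^*L<L$, so $D_j<n$.

By (F1), there is $j<\lfloor L/4\rfloor$ such that the vertices of degree in $(D_j,D_{j+1}]$ meet $O(n/L)$ edges. Write $D=D_j$ and $D'=D_{j+1}$. Let $B$ be the set of vertices of degree greater than $D'$, so that $|B|\le2an/D'$.

Delete the edges at vertices of degree in $(D,D']$. All degrees outside $B$ are now at most $D$. Apply (F3) outside $B$ with $k=D^4$. After $O(n/D)=O(n/L)$ further edge deletions, we obtain a graph $G_1$ in which every component of $G_1-B$ has at most $D^4$ vertices. Each such component has at most $D^5$ neighbors in $B$.

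These components have $O(|B|+1)$ distinct neighborhoods, by a standard argument (see Gajarský et al., 2017). Contract each component to a vertex, and examine these vertices in turn. Whenever one has two nonadjacent neighbors in $B$, contract it into one of them.

Each such contraction creates an edge inside $B$, so (F1) allows at most $a|B|$ of them. Every remaining neighborhood is a clique in the final graph on $B$. This graph is $2a$-degenerate, so it has at most $4^a|B|+1$ cliques.

Call two components of $G_1-B$ *equivalent* if an isomorphism between them preserves all adjacencies to $B$. For each neighborhood there are $2^{O(D^9)}$ equivalence classes. Keep $B$ and one component from each class. Since $D'\le n$, the resulting graph has at most
$$2^{O(D^9)}(|B|+1)\le2^{O(D^9)}\,n/D'\le n/L^2$$
vertices, and it belongs to the minor-closed class.

Up to isomorphism, $G_1$ is determined by this smaller graph, its subset $B$, and the multiplicities of the components. With $m=\lfloor n/L^2\rfloor$, (F2) bounds the number of possibilities by
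$$m\,(2a)^m\binom{n+m}m=2^{O(n\log L/L^2)}.$$
Since $d(G,G_1)=O(n/L)$, (2) gives error $O(n/\log^*n)$.

### B.3 Lower bound for treewidth two

Put $w_0=1$ and $w_i=2^{w_{i-1}}$, so that $w_{i-1}$ divides $w_i$. Let $h$ be the largest index with $w_h\le\sqrt n$. Then $h=\log^*n+O(1)$ and $\log n\le2w_h$. Put $s=\lceil12h/\theta\rceil$.

We define blocks recursively, each with a distinguished *hub*.

- A block of level 0 is a path of $s$ decorated vertices, called a *spine*. Its hub is an endpoint.
- A block of level $i\ge1$ consists of a new hub and $w_i/w_{i-1}$ blocks of level $i-1$. The new hub is joined to each of their hubs by a *bundle* of $w_{i-1}$ internally disjoint paths of length two.

A block of level $i$ contains $w_i$ spines. A block of level $h$ has at most $4sw_h$ vertices. Take $\lfloor n/(4sw_h)\rfloor$ disjoint blocks of level $h$. They contain $m=\Theta(n/s)$ spines, and $N=ms$. The graph $S+I$ has treewidth at most two, since it is a forest in which some edges have been replaced by bundles.

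Let $|F|\le r$. In each bundle, retain one path untouched by $F$, if there is one, and discard the others. Let $P$ consist of the components of the top hubs in the resulting subgraph of $S-F$. This is a route, because all hubs of positive level have degree at least four in $S$. We bound the three terms of its cost.

- There are $m/w_h$ components. They contribute at most $2m$.
- A hub of level $i\ge1$ has degree at most $2w_i$ in $S$ and at most $2w_i/w_{i-1}$ in $P$. It contributes at most $(2w_i/w_{i-1})(1+w_{i-1})\le4w_i$. There are $m/w_i$ such hubs, so all levels together contribute at most $4hm$.
- A spine not wholly contained in $P$ either has an edge in $F$ or lies below a bundle with no intact path. Such a bundle contains at least as many edges of $F$ as there are spines below it. Thus at most $r$ spines are affected, and at most $rs$ optional edges are missed.

It follows that $\mathrm{cost}(P)\le6hm+rs\le\theta N$ for $r=\lfloor\theta m/2\rfloor$. Lemma 7 gives error $\Omega(m)=\Omega(n/\log^*n)$. ∎
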